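# The Oracle Complexity of Locating ε-Quasiminima and ε-KKT Points of Semiconvex Programs in Hilbert and $\ell_q$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate optimality conditions for infinite programs are built on ε-quasiminima, whose existence comes from Ekeland's principle. We determine how many oracle calls are needed to come within distance $\delta$ of one. The objective is $L$-Lipschitz and semiconvex, and has a minimizer within distance $R$ of the starting point. In an infinite dimensional Hilbert space, for small $\sqrt\varepsilon/L$ and $\delta/R$, the answer is of exact order $(L^2/\varepsilon)\log^2(R/\delta)$. In $\ell_q$, $2\le q<\infty$, it is $\big((L/\sqrt\varepsilon)\log(R/\delta)\big)^q$. The upper bound is deterministic and holds in every $q$-uniformly convex space. The lower bound holds for convex functions and randomized methods. We then treat feasible programs on a bounded convex set with a semiconvex objective and a compactly indexed family of convex constraints, all $L$-Lipschitz. Without any constraint qualification, and for $\varepsilon\le1\le\min\{L,R\}$, a point satisfying the strict Karush-Kuhn-Tucker conditions up to ε can be located with $O\big(((L^2R/\varepsilon)\log(R/\delta))^q\big)$ calls. This order is also optimal in $\ell_q$.

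**Key Words.** ε-quasiminimum, Karush-Kuhn-Tucker conditions up to ε, semiconvex function, oracle complexity, level method.

## 1 Introduction

Consider the program

$$(P)\quad\begin{cases}\text{Minimize} & f(x)\\ \text{subject to} & f_t(x)\le 0,\ t\in T,\\ & x\in C,\end{cases}$$

with Lipschitz data on a Banach space $X$ and a possibly infinite index set $T$. Son, Strodiot and Nguyen (Ref. 1), following Loridan (Ref. 2), developed a theory of approximate optimality for (P). Its basic object is the *ε-quasiminimum*, a point $z$ that locally minimizes $f+\sqrt\varepsilon\,\|\cdot-z\|$. Its central result concerns the existence of generalized KKT pairs up to ε without a constraint qualification. The motivation is numerical, and Ref. 1 points to the stopping test of bundle methods. However, the points are obtained from Ekeland's principle (Ref. 3), which gives no bound on the work needed to find them.

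Our purpose is to determine this amount of work. Two known obstructions shape the question. First, no bounded number of subgradient evaluations produces an ε-quasiminimum exactly, even for convex functions of one variable (Ref. 4, Theorem 5). We therefore ask to *locate* one, that is, to return a point within distance $\delta$ of it. Second, for general Lipschitz functions even this task admits no dimension-free bound (Ref. 5). We therefore work with the semiconvex functions of Mifflin (Ref. 6), the case $\varepsilon=0$ of the ε-semiconvex functions used in Ref. 1.

The main result is the following. Let $X$ be an infinite dimensional Hilbert space ($q=2$), or $\ell_q$ with $2\le q<\infty$, or $L_p[0,1]$ with $1<p<\infty$ and $q=\max\{p,2\}$. Consider $L$-Lipschitz semiconvex functions with a minimizer within distance $R$ of the origin. If $\sqrt\varepsilon/L$ and $\delta/R$ are below a constant depending only on $X$, then the number of oracle calls needed to locate an ε-quasiminimum is of exact order

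$$\Big(\frac{L}{\sqrt\varepsilon}\,\log\frac R\delta\Big)^{q}. \tag{1}$$

Neither convexity nor randomization changes this order. In a Hilbert space, the best distance guaranteed after $n\gg L^2/\varepsilon$ calls is thus $R\exp(-\Theta(\sqrt{\varepsilon n}/L))$. So convergence is faster than any power of $n$, but linear convergence is impossible. By comparison, approximating the optimal value within $L\delta$ costs about $(R/\delta)^2$ calls (Ref. 7).

The closest earlier results concern convex functions on Euclidean spaces, and we quote them in our notation. Davis and Drusvyatskiy (Ref. 8), using the recursive regularization of Allen-Zhu (Ref. 9), obtain the bound $O\big((L^2/\varepsilon+R^2/\delta^2)\log^3(R/\delta)\big)$ on a domain of diameter $R$, and allow a stochastic oracle. The term $R^2/\delta^2$ comes from the regularizing quadratics. Even without it, the bound exceeds (1) by a logarithm. Kornowski and Shamir (Ref. 4) study the weaker goal of Goldstein stationarity. For convex functions they prove the upper bound $\widetilde O\big((L^2/\varepsilon)(R/\delta)^{2/3}\big)$ and, for normalized data, the separate lower bounds $\Omega(1/\varepsilon)$ and $\Omega(\sqrt{\log(1/\delta)})$. Corollary 4.2 closes this gap for $\delta\le c\,\varepsilon R/L^2$. For Goldstein stationarity of general Lipschitz functions, see Ref. 10. We know of no earlier lower bound that is superlinear in $\log(1/\delta)$ for convex functions.

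Our method uses known ingredients: projection of a fixed center onto accumulated cuts (Refs. 11, 12), level cuts (Ref. 13), and Plastria's lower subgradients (Ref. 14). The idea of trapping a stationary point in shrinking regions while slowly relaxing the slope comes from low dimensional smooth optimization (Refs. 15, 16). The new point is a stopping rule that keeps the cuts deep (Lemma 3.3). The lower bound follows the scheme of revealing one coordinate per call (Refs. 7, 17), but needs a new hard function. Each of its pieces is the value function of a control problem defined by the preceding pieces.

Section 2 contains preliminaries. The upper bound is proved in Section 3 and the lower bound in Section 4. In Section 5 both are applied to the generalized KKT conditions for (P).

## 2 Preliminaries

Throughout, $X$ is a real Banach space, $B(x,r)$ is a closed ball, $B^*$ is the closed unit ball of $X^*$, and $C\subset X$ is nonempty, closed and convex. We write $\partial f$ for the Clarke generalized gradient and $N_C$ for the normal cone (Ref. 18). We fix $2\le q<\infty$ and set $q'=q/(q-1)$.

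The space $X$ is *$q$-uniformly convex*, with constant $\kappa\in(0,1]$, if

$$\|a+b\|^q\ge\|a\|^q+j(b)+\kappa\|b\|^q$$

for all $a,b\in X$ and every subgradient $j$ of $\|\cdot\|^q$ at $a$. Hilbert spaces have this property with $q=2$ and $\kappa=1$. The spaces $L_p$ and $\ell_p$, $1<p<\infty$, have it with $q=\max\{p,2\}$ (Ref. 19). Such a space is reflexive. If $z$ is the point of a closed convex set $S$ nearest to $x$, the optimality condition for $z$ gives

$$\|y-x\|^q\ge\|z-x\|^q+\kappa\|y-z\|^q\quad\text{for all }y\in S. \tag{2}$$

We use Ekeland's principle in the following form. Let $f$ be continuous and bounded below on a closed set $S$, let $x\in S$ and let $s>0$. Then some $z\in S$ satisfies $f(z)+s\|z-x\|\le f(x)$ and minimizes $f+s\|\cdot-z\|$ on $S$.

**Definition 2.1** A point $z\in C$ is an *ε-quasiminimum* of $f$ on $C$ if it is a local minimizer of $f+\sqrt\varepsilon\|\cdot-z\|$ on $C$. It is an *ε-quasisolution* if it is a global minimizer. The set of ε-quasiminima is denoted by $Q_\varepsilon(f,C)$, or by $Q_\varepsilon(f)$ when $C=X$.

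**Definition 2.2** (Refs. 1, 2, 6). A locally Lipschitz function $f$ is *ε-semiconvex at $z$ with respect to $C$* if it is Clarke regular at $z$ and, for $y\in C$,

$$f'(z;y-z)+\sqrt\varepsilon\|y-z\|\ge0\ \Longrightarrow\ f(y)+\sqrt\varepsilon\|y-z\|\ge f(z).$$

It is *semiconvex* if this holds at every $z$ with $\varepsilon=0$ and $C=X$.

Continuous convex functions have both properties. An ε-quasiminimum at which $f$ is ε-semiconvex is an ε-quasisolution. For continuous convex $f$, we have $z\in Q_\varepsilon(f)$ exactly when $\partial f(z)$ meets $\sqrt\varepsilon B^*$.

**Definition 2.3** A functional $u\in B^*$ is an *$L$-cut* of $f$ at $z$ if

$$u(y-z)\le\frac{f(y)-f(z)}L\quad\text{whenever }f(y)<f(z). \tag{3}$$

Thus $Lu$ is a lower subgradient in the sense of Ref. 14.

**Lemma 2.1** *Let $f$ be $L$-Lipschitz and semiconvex, and let $g\in\partial f(z)$. Put $u=g/\|g\|$ if $g\neq0$, and $u=0$ otherwise. Then $u$ is an $L$-cut at $z$.*

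*Proof.* Let $f(y)<f(z)$ and $\|w\|<(f(z)-f(y))/L$. Then $f(y+w)<f(z)$, so $g(y+w-z)\le f'(z;y+w-z)<0$. Hence $g\ne0$, and taking the supremum over $w$ gives (3). □

The same argument works for any $L$-Lipschitz quasiconvex function, with $g$ a nonzero functional separating $z$ from $\{f<f(z)\}$.

A *method* chooses query points one after another, using the previous answers, and then returns a point. Only oracle calls are counted. In particular, we do not count the computation of nearest points in intersections of $C$ with finitely many half-spaces.

For the upper bounds, the oracle returns $f(z)$ and one $L$-cut. By Lemma 2.1, one Clarke subgradient suffices when $f$ is semiconvex. For the lower bounds we allow any *local oracle*, meaning one that gives the same answer for two functions that coincide near the query point. A *randomized method* also depends on a random seed. For each input, its queries and its output are assumed to be measurable functions of the seed.

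## 3 Locating Approximate Solutions

In this section $X$ is $q$-uniformly convex with constant $\kappa$, and $f$ is $L$-Lipschitz.

Both steps of our method use the following *cutting scheme* with center $x\in C$ and radius $r$. Start with $S_0=C$ and $z_0=x$. At step $i$, call the oracle at $z_i$, choose $u_i\in B^*$ and a depth $d_i>0$, and set

$$S_{i+1}=S_i\cap\{y\mid u_i(y-z_i)\le-d_i\}.$$

Stop if $S_{i+1}\cap B(x,r)=\emptyset$. Otherwise let $z_{i+1}$ be the point of $S_{i+1}$ nearest to $x$. Put $\rho_i=\|z_i-x\|\le r$. Since $z_{i+1}\in S_i$ and $\|z_{i+1}-z_i\|\ge d_i$, inequality (2) gives

$$\rho_{i+1}^q\ge\rho_i^q+\kappa d_i^q. \tag{4}$$

**Lemma 3.1** *With constant depth $d$, the scheme stops after at most $1+\kappa^{-1}(r/d)^q$ calls. For each $y\in C\cap B(x,r)$ there is then an index $i$ with $u_i(y-z_i)>-d$. If this $u_i$ is an $L$-cut of $f$ at $z_i$, then $f(z_i)<f(y)+Ld$.*

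*Proof.* The count follows from (4). The last set $S_{i+1}$ does not contain $y$, so $y$ violates one of the cuts. The final assertion follows from (3). □

**Definition 3.1** A triple $(x,D,s)$ with $x\in C$ and $D,s>0$ is a *bracket* if

$$f(y)\ge f(x)-sD\quad\text{for all }y\in C\cap B(x,D).$$

**Lemma 3.2** *If $(x,D,s)$ is a bracket and $s<\sqrt\varepsilon$, there is $x_\varepsilon\in Q_\varepsilon(f,C)$ with $\|x_\varepsilon-x\|<D$ and $f(x)-sD\le f(x_\varepsilon)\le f(x)$.*

*Proof.* Apply Ekeland's principle on $C\cap B(x,D)$ with slope $\sqrt\varepsilon$. The resulting point satisfies $\sqrt\varepsilon\|x_\varepsilon-x\|\le f(x)-f(x_\varepsilon)\le sD$. It is therefore interior to the ball, and so it belongs to $Q_\varepsilon(f,C)$. □

The next lemma shrinks a bracket at the price of increasing its slope by $\gamma$. Minimizing over a ball to accuracy $\gamma D$ with Lemma 3.1 would cost about $(L/\gamma)^q$ calls. The lemma saves a factor $\gamma/s$.

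**Lemma 3.3** *Let $(x,D,s)$ be a bracket and let $0<\gamma\le s/3$. With at most*

$$1+\frac{2L^q}{\kappa\, s\,\gamma^{q-1}}$$

*calls one can find a bracket $(x',D',s+\gamma)$ with $D'\le 3D/4$ and $f(x')\le f(x)$.*

*Proof.* Put $s'=s+\gamma$ and $\alpha=f(x)-s'D/2$. Run the cutting scheme with center $x$ and radius $D/2$, as follows. After the call at $z_i$, put $D_i=\min\{D-\rho_i,\,3D/4\}$ and test whether

$$f(z_i)\le f(x)-sD+s'D_i. \tag{5}$$

If (5) holds, return $(z_i,D_i,s')$. This is a bracket because $B(z_i,D_i)\subset B(x,D)$. Moreover $f(z_i)\le f(x)$, because $3s'/4\le s$.

If (5) fails, then, since $D_i-D/2\ge\frac12(D/2-\rho_i)$,

$$f(z_i)-\alpha>\gamma D+s'(D_i-D/2)\ge\gamma D+\frac s2\Big(\frac D2-\rho_i\Big). \tag{6}$$

In this case let $u_i$ be the $L$-cut at $z_i$ and let $d_i=(f(z_i)-\alpha)/L$. By (3), each $S_i$ contains $C\cap\{f\le\alpha\}$. Hence, if the scheme stops, $f>\alpha$ on $C\cap B(x,D/2)$, and we return the bracket $(x,D/2,s')$.

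It remains to count the steps. Put

$$w_i=1-(2\rho_i/D)^q\in[0,1],\qquad m_i=2\gamma+\frac{s\,w_i}{2q}.$$

Since $w_i\le q(1-2\rho_i/D)$, inequality (6) gives $d_i\ge Dm_i/(2L)$. Whenever $z_{i+1}$ is defined, (4) therefore gives

$$m_{i+1}\le m_i-a\,m_i^q,\qquad a=\frac{\kappa s}{2qL^q}.$$

By convexity of $m\mapsto m^{1-q}$, it follows that $m_{i+1}^{1-q}\ge m_i^{1-q}+(q-1)a$. As $m_i\ge2\gamma$, every index for which $z_i$ is defined satisfies

$$i\le\frac{(2\gamma)^{1-q}}{(q-1)a}\le\frac{2L^q}{\kappa s\gamma^{q-1}}.\qquad\square$$

**Theorem 3.1** *Let $X$ be $q$-uniformly convex with constant $\kappa$. Let $f$ be $L$-Lipschitz and semiconvex or, more generally, $L$-Lipschitz with an oracle for $L$-cuts. Let $x_0\in C$, and assume that $f$ has the same infimum on $C$ as on $C\cap B(x_0,R)$. Let $0<\sqrt\varepsilon\le L$, $0<\delta\le R/2$, and $K=\lceil\log(R/\delta)/\log(4/3)\rceil$. Then a deterministic method using at most*

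$$\kappa^{-1}\big(6LK/\sqrt\varepsilon\big)^q$$

*calls returns a point $x\in C$ for which there is $x_\varepsilon\in Q_\varepsilon(f,C)$ with*

$$\|x-x_\varepsilon\|\le\delta,\qquad f(x)-\sqrt\varepsilon\,\delta\le f(x_\varepsilon)\le f(x)\le f(x_0).$$

*Proof.* Apply Lemma 3.1 with center $x_0$, radius $R$, the $L$-cuts of $f$, and depth $\sqrt\varepsilon R/(2L)$. The best query point $x_1$ satisfies $f(x_1)\le f(x_0)$ and $f(x_1)\le\inf_Cf+\sqrt\varepsilon R/2$. Thus $(x_1,R,\sqrt\varepsilon/2)$ is a bracket.

Now apply Lemma 3.3 $K$ times with $\gamma=\sqrt\varepsilon/(6K)$. The slopes stay in $[\sqrt\varepsilon/2,\,2\sqrt\varepsilon/3]$, and the last radius is at most $\delta$. Lemma 3.2 gives the required $x_\varepsilon$.

With $W=\kappa^{-1}(6LK/\sqrt\varepsilon)^q\ge36K^2$, the number of calls is at most $(1+W/9)+(K+2W/3)\le W$. □

**Remark 3.1** The point $x_\varepsilon$ is a quasiminimum in the local sense. If $f$ is convex, or is also ε-semiconvex on $C$, it is an ε-quasisolution. If the first depth is reduced to at most $\varepsilon/L$, we also have $f(x_\varepsilon)\le\inf_Cf+\varepsilon$. Then $x_\varepsilon$ is a regular ε-solution in the sense of Refs. 1 and 2. The additional cost is at most $\kappa^{-1}(LR/\varepsilon)^q$ and does not depend on $\delta$.

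## 4 The Lower Bound

In this section $\mathbb R^i$ carries the $\ell_q$ norm, and $\mathbb R^0=\{0\}$. We write $x_{\le i}=(x_1,\dots,x_i)$, and $x_{>i}$ for the remaining coordinates.

The hard function will be a maximum of pieces $x_{i+1}+V_i(x_{\le i})$, with small offsets. We need two properties that pull against each other. The inequality $V_{i+1}(x,0)\le V_i(x)$ hides the later pieces from the oracle. At the same time, $V_i$ must stay a fixed amount above every affine minorant of small slope that can be formed from the earlier pieces.

Fix $M>0$. In every dimension define

$$\Psi(u)=\tfrac1{16}\big[(\|u\|^q+M^q)^{1/q}-M\big].$$

This function is convex and $\frac1{16}$-Lipschitz, and $\Psi(0)=0$. For $w\ge M$ we have $(w^q+|a|^q)^{1/q}-w\le\min\{|a|,|a|^qM^{1-q}\}$. Appending a coordinate $a$ to $u$ therefore gives

$$\Psi(u,a)\le\Psi(u)+\psi(a),\qquad\psi(a)=\tfrac1{16}\min\{|a|,\ |a|^qM^{1-q}\}. \tag{7}$$

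For $0\le r\le1$, Hölder's inequality gives $(\|u\|^q+M^q)^{1/q}\ge r\|u\|+(1-r^{q'})M$. Taking $r=16\|p\|$ and using $q'\le2$, we obtain

$$p(u)+\Psi(u)\ge-16M\|p\|^{q'}\quad\text{for every functional $p$ with }\|p\|\le\tfrac1{16}. \tag{8}$$

Call $g:\mathbb R^i\to\mathbb R$ *admissible* if it is convex, nonnegative and nondecreasing in each coordinate.

**Definition 4.1** A *$g$-chain* from $(x,v)$ is a sequence $(y_j,v_j)_{j\ge0}$ in $\mathbb R^i\times\mathbb R$ with $(y_0,v_0)=(x,v)$ and $g(y_j)\le v_j$ for all $j\ge1$. Its *exponents* and its *cost* are

$$e_j=\frac{v_{j+1}-v_j}{2^j}+\Psi\Big(\frac{y_{j+1}-y_j}{2^j}\Big),\qquad\sum_{j\ge0}\mu_j,\quad\text{where }\mu_j=2^{e_j-j}.$$

For $\theta>0$, let $V[g,\theta](x)$ be the infimum of the numbers $v$ for which there is a $g$-chain from $(x,v)$ of cost at most $\theta$.

**Lemma 4.1** *Let $g$ be admissible and $V=V[g,\theta]$.*

*(a) If $J\ge1$ is an integer and $\theta\ge2^{2-J}$, then $V\le g+J2^J$.*

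*(b) If $\ell\le g$ is affine with linear part $p$ and $\|p\|\le\frac1{16}$, then $V\ge\ell-16M\|p\|^{q'}-\log_2\theta$.*

*(c) $V$ is finite, convex, $\frac1{16}$-Lipschitz and nondecreasing in each coordinate.*

*Proof.* (a) Take $y_j=x$ and $v_j=g(x)+J\max\{2^J-2^j,0\}$. Then $e_j=-J$ for $j<J$ and $e_j=0$ otherwise. The cost is at most $2^{2-J}$.

(b) A chain of cost at most $\theta$ has $e_0\le\log_2\theta$. Hence $v\ge\ell(y_1)+\Psi(y_1-x)-\log_2\theta$, and (8) applies.

(c) Finiteness follows from (a), and from (b) with $\ell=0$. The chains form a convex set on which the cost is convex, so $V$ is convex. Replacing only the initial point $(x,v)$ by $(x',v+\|x-x'\|/16)$ does not increase the cost, which gives the Lipschitz bound. Translating all the $y_j$ by one vector with nonpositive coordinates gives a chain of the same cost, which gives monotonicity. □

The next lemma shows that a chain can be restarted at any of its vertices after a controlled increase in height.

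**Lemma 4.2** *Let $g$ be admissible, and let $(y_j,v_j)$ be a $g$-chain of cost at most $\theta$. Put*

$$b_k=\sup_{l\ge0}\big(e_{k+l}-e_k-\tfrac32l\big)\ge0.$$

*Then*

$$\sum_{k\ge0}\mu_k2^{b_k}\le4\theta, \tag{9}$$

$$V[g,\theta](y_{k+1})\le v_{k+1}+2^k(8b_k+44)\quad\text{for all }k\ge0. \tag{10}$$

*Proof.* We have $\mu_k2^{b_k}=\sup_l2^{-l/2}\mu_{k+l}\le\sum_l2^{-l/2}\mu_{k+l}$. Summing over $k$ gives (9). In particular each $b_k$ is finite.

Fix $k$, and write $b=b_k$ and $d=2^{k+1}-1$. Let $\Gamma$ be the piecewise affine path with $\Gamma(2^j-1)=(y_j,v_j)$. From time $1$ onward it lies in the epigraph of $g$. So the points $\Gamma(d+2^j-1)$, $j\ge0$, form a $g$-chain from $(y_{k+1},v_{k+1})$. Denote its exponents by $e_j'$.

For $j\le k$, the $j$th time interval of the new chain lies inside interval $k+1$ of the old one. For $j>k$, it is the old interval $j$ shifted by $d<2^j$. By convexity of $\Psi$,

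$$e_j'=e_{k+1}\quad(j\le k),\qquad e_j'\le(1-d2^{-j})\,e_j+d2^{-j}e_{j+1}\quad(j>k). \tag{11}$$

We now raise the height of the $j$th new vertex by a number $r_j\ge0$. The result is again a $g$-chain, with exponents $e_j''=e_j'-2^{-j}(r_j-r_{j+1})$. Put

$$m=k+\lceil2b\rceil+11,\qquad\bar e=e_k+b+\tfrac32(m-k),$$

so that $e_j\le\bar e$ for $k\le j\le m$. Define

$$r_j=\begin{cases}0,&j>m,\\ d\,(\bar e-e_j),&k<j\le m,\\ r_{k+1}+\displaystyle\sum_{l=j}^k2^l\big(e_{k+1}-e_k+2(k-l)+2\big),&0\le j\le k.\end{cases}$$

These numbers are nonnegative. In the last case this holds because $\sum_{l=j}^k2^l\le d$ and $\bar e-e_{k+1}\ge\max\{0,\,e_k-e_{k+1}\}$.

We estimate the new cost in three ranges.

For $j\le k$ we have $e_j''=e_k-2(k-j)-2$. These terms contribute $\sum_{j\le k}\mu_k2^{j-k-2}\le\mu_k/2$.

For $k<j<m$ we have $r_j-r_{j+1}=d(e_{j+1}-e_j)$, so (11) gives $e_j''\le e_j$. The $j$th term is at most $\mu_j$.

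For $j\ge m$ we have $e_j''\le e_j'$. By (11) and convexity of the exponential, the $j$th term is at most

$$\mu_j+2^{k+2-j}\mu_{j+1}\le\mu_j+\mu_k\,2^{\,b+5/2-(j-k)/2},$$

where we used $\mu_{j+1}\le\mu_k2^{b+(j+1-k)/2}$. Summed over $j\ge m$, the excess over $\sum_{j\ge m}\mu_j$ is at most $\mu_k2^{\,b+9/2-(m-k)/2}\le\mu_k/2$.

The new cost is therefore at most $\sum_{j\ge k}\mu_j\le\theta$. Hence $V[g,\theta](y_{k+1})\le v_{k+1}+r_0$. Finally, $\bar e-e_k\le4b+18$, so

$$r_0=d(\bar e-e_k)+\sum_{l=0}^k2^l\big(2(k-l)+2\big)\le2^{k+1}(4b+18)+8\cdot2^k.$$

This proves (10). □

Let $A=\sup_{b\ge0}(8b+44)^q\,2^{1-b/2}$, a constant depending only on $q$.

**Lemma 4.3** *Let $g$ be admissible, and define the admissible function*

$$g^+(x,\zeta)=\max\{g(x),\ \zeta+V[g,\theta](x)\}.$$

*With $\theta^+=(1+AM^{1-q})\theta$, we have $V[g^+,\theta^+](x,0)\le V[g,\theta](x)$ for all $x$.*

*Proof.* Take a $g$-chain from $(x,v)$ of cost at most $\theta$. Put $a_k=8b_k+44$, $\zeta_0=0$ and $\zeta_{k+1}=\zeta_k-2^ka_k$. By (10), the sequence $((y_j,\zeta_j),v_j)$ is a $g^+$-chain from $((x,0),v)$. By (7), its cost is at most $\sum_k\mu_k2^{\psi(a_k)}$. Moreover,

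$$2^{\psi(a_k)}-1\le\psi(a_k)\,2^{\psi(a_k)}\le\tfrac1{16}\,a_k^q\,M^{1-q}\,2^{\,b_k/2+11/4}\le\tfrac14AM^{1-q}\,2^{b_k}.$$

By (9), the cost is at most $\theta^+$. Taking the infimum over $v$ ends the proof. □

**Proposition 4.1** *Let $0<\sigma\le\frac1{16}$ and let $n\ge\sigma^{-q}$ be an integer. Put*

$$N=2n,\quad K=\sigma n^{1/q},\quad J=\lceil(3A+16)K\rceil+5,\quad\omega=\frac1{3N^2}.$$

*There are convex $2$-Lipschitz functions $0=h_0\le h_1\le\dots\le h_N$ on $\mathbb R^N$, with $h_i$ depending only on $x_{\le i}$, such that:*

*(a) $h_N$ vanishes at a point of norm $N^{1/q}J2^J$;*

*(b) if $1\le i\le N$ and $|x_j|<\omega$ for all $j\ge i$, then $h_N=h_i$ near $x$;*

*(c) if $h_N$ has a subgradient of norm at most $\sigma$ at $y$, then $\|y_{>n}\|\ge1/\sigma$.*

*Proof.* Choose $M=K\sigma^{-q'}$, so that $M\sigma^{q'}=K$ and $M^{q-1}=n/K$. Starting from $g_0=0$ on $\mathbb R^0$, define

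$$\theta_i=2^{2-J}(1+AM^{1-q})^i,\qquad V_i=V[g_i,\theta_i],\qquad g_{i+1}(x,\zeta)=\max\{g_i(x),\zeta+V_i(x)\}.$$

Lemma 4.3 gives

$$V_l(x,0,\dots,0)\le V_i(x)\quad\text{for }i\le l\le N,\ x\in\mathbb R^i. \tag{12}$$

Set

$$h_i(x)=\max\Big\{0,\ \max_{0\le l<i}\big(x_{l+1}+V_l(x_{\le l})-l/N\big)\Big\}.$$

These functions are convex and $2$-Lipschitz, and $h_N\le g_N$.

(a) Let every coordinate of $\bar x$ equal $-J2^J$. By monotonicity, (12) and Lemma 4.1(a), we have $V_l(\bar x_{\le l})\le V_l(0)\le V_0\le J2^J$. So $h_N(\bar x)=0$.

(b) For $i\le l<N$, (12) and the Lipschitz bound give

$$x_{l+1}+V_l(x_{\le l})-\frac lN\le\omega+V_{i-1}(x_{\le i-1})+\frac{N\omega}{16}-\frac iN\le x_i+V_{i-1}(x_{\le i-1})-\frac{i-1}N.$$

Thus $h_N(x)=h_i(x)$. The condition on $x$ is open, so equality holds near $x$.

(c) Let $p$ be such a subgradient, and let $\ell(x)=h_N(y)+p(x-y)$. Then $\ell\le g_N$. Since $\log_2\theta_N\le2-J+3AK$, Lemma 4.1(b) gives

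$$V_N\ge\ell-16K+J-2-3AK\ge\ell+3.$$

By (12), for every $l<N$,

$$V_l(y_{\le l})\ge\ell(y_{\le l},0,\dots,0)+3\ge h_N(y)-\sigma\|y_{>l}\|+3.$$

On the other hand, $h_N(y)\ge y_{l+1}+V_l(y_{\le l})-1$. Hence $y_{l+1}\le\sigma\|y_{>l}\|-2$. If $\|y_{>n}\|<1/\sigma$, the last $n$ coordinates of $y$ are therefore all less than $-1$. Then $\|y_{>n}\|>n^{1/q}\ge1/\sigma$, a contradiction. □

**Theorem 4.1** *Assume that there is a bounded linear map from $X$ onto $\ell_q$. There are constants $c_0,c_1>0$, depending only on $X$ and $q$, with the following property. Let $L,R>0$ and $0<\sqrt\varepsilon\le c_0L$. For every randomized method making at most $\nu$ calls to a local oracle, there is a convex $L$-Lipschitz function $f\ge0$, vanishing at a point of $B(0,R)$, such that with probability at least $9/10$ the output $x$ satisfies*

$$\operatorname{dist}(x,Q_\varepsilon(f))\ge R\exp\Big(-c_1\Big(1+\frac{\sqrt\varepsilon}{L}\,\nu^{1/q}\Big)\Big).$$

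*Proof.* Let $U:X\to\ell_q$ be onto with $\|U\|\le1$. By the open mapping theorem, there is $c_U$ such that every $w$ has a preimage of norm at most $c_U\|w\|$. Put

$$c_0=\frac1{32c_U},\qquad\sigma=\frac{2c_U\sqrt\varepsilon}{L},\qquad n=\max\{\nu+1,\lceil\sigma^{-q}\rceil\},$$

and apply Proposition 4.1. Note that $1\le K\le2+\sigma\nu^{1/q}$. By rescaling the variable and the function, we may assume that

$$L=2,\qquad\sqrt\varepsilon=\sigma/c_U,\qquad R=c_UN^{1/q}J2^J.$$

After adding dummy calls, the method generates points $z_1,\dots,z_n$, the last of which is its output.

We shall choose integers $\pi(1)<\dots<\pi(N)$ and put

$$Gx=\big((Ux)_{\pi(1)},\dots,(Ux)_{\pi(N)}\big),\qquad\varphi_i=h_i\circ G.$$

Each $\varphi_i$ is convex, nonnegative and $2$-Lipschitz, and vanishes at a point of $B(0,R)$. It depends only on $\pi(1),\dots,\pi(i)$.

Suppose that $i\le n$ and that $\pi(1),\dots,\pi(i-1)$ are fixed. Let $Z_i$ be the $i$th point generated on the input $\varphi_{i-1}$. The coordinates of $UZ_i$ tend to zero for every seed. So we can choose $\pi(i)$ so large that, with probability at least $1-1/(10n)$,

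$$|(UZ_i)_j|<\omega\quad\text{for all }j\ge\pi(i). \tag{13}$$

Choose the remaining indices in any increasing way, and let $f=\varphi_N$. With probability at least $9/10$, (13) holds for every $i\le n$.

On this event we claim that, for each $i\le n$, the first $i$ points generated on any input $\varphi_l$ with $l\ge i-1$ are $Z_1,\dots,Z_i$. This is clear for $i=1$. Suppose it holds for some $i<n$. By (13) and Proposition 4.1(b), the functions $\varphi_l$ with $l\ge i$ coincide near each of $Z_1,\dots,Z_i$. They therefore lead to the same next point, which is $Z_{i+1}$. This proves the claim. In particular, the output on $f$ is $Z_n$.

Let $y\in Q_\varepsilon(f)$. Every $w\in\mathbb R^N$ has a preimage under $G$ of norm at most $c_U\|w\|$, so $h_N(Gy+w)\ge h_N(Gy)-\sigma\|w\|$. Hence $h_N$ has a subgradient of norm at most $\sigma$ at $Gy$. By Proposition 4.1(c) and (13),

$$\|y-Z_n\|\ge\|(Gy)_{>n}\|-\|(GZ_n)_{>n}\|\ge\frac1\sigma-N\omega\ge\frac1{2\sigma}=\frac{R}{2^{1+1/q}\,c_UKJ2^J}.$$

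Since $J\le(3A+22)K$ and $K\le2+\sigma\nu^{1/q}$, the result follows. □

**Remark 4.1** The theorem also holds in $\ell_q^d$, with constants depending only on $q$, once $d$ is large enough in terms of $q$, $\nu$ and $\sqrt\varepsilon/L$. Take $U$ to be the identity, and replace $\varphi_i$ by $\max\{\varphi_i,\,3(\|x\|-2R)\}$. These functions are $3$-Lipschitz and all agree where $\|x\|>8R$, so queries there reveal nothing.

Suppose that $(1-\lambda)p+3\lambda w$ is a subgradient at $y$ of norm at most $\sigma/5$, where $p\in\partial\varphi_N(y)$ and $w\in\partial\|\cdot\|(y)$. If $\lambda>0$, then $\|y\|\ge2R$. Evaluating at $y-\bar x$, with $\bar x\in B(0,R)$ a zero of $\varphi_N$, gives $\lambda\le\sigma/5$. Hence $\|y\|\le8R$ and $\|p\|\le\sigma$, so Proposition 4.1(c) still applies. An output of norm above $9R$ is at distance at least $R$ from every such $y$.

Finally, choose $\pi$ uniformly among all injections. A point of norm at most $9R$ has at most $(9R/\omega)^q$ coordinates of modulus at least $\omega$. So the probability that some $Z_i\in B(0,9R)$ has such a coordinate among $\pi(i),\dots,\pi(N)$ is at most $nN(9R/\omega)^q/(d-N)$. For large $d$, some fixed $\pi$ therefore works with probability at least $9/10$.

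In the next two corollaries, $X$ is $q$-uniformly convex and has $\ell_q$ as a quotient. This covers infinite dimensional Hilbert spaces and $\ell_q$. It also covers $L_p[0,1]$, $1<p<\infty$, which contains complemented copies of $\ell_p$ and $\ell_2$ (Ref. 20). The *complexity* of a task is the least number of calls with which a randomized method succeeds with probability at least $1/2$ on every input. The small constant $c>0$ and the implied constants depend only on $X$.

**Corollary 4.1** *Let $0<\sqrt\varepsilon\le cL$ and $0<\delta\le cR$. For $L$-Lipschitz semiconvex functions with a minimizer in $B(0,R)$, the complexity of returning a point within distance $\delta$ of $Q_\varepsilon(f)$ is of order* (1). *The same holds for the subclass of convex functions, and for deterministic methods.*

*Proof.* Combine Theorems 3.1 and 4.1. □

The same bounds settle the cost of two standard stopping tests. The first is that of bundle methods (Ref. 21), in which $\partial_\eta f$ denotes the $\eta$-subdifferential of convex analysis. The second is Goldstein stationarity.

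**Corollary 4.2** *Consider convex $L$-Lipschitz functions with a minimizer in $B(0,R)$, and let $0<\sqrt\varepsilon\le cL$.*

*(a) For $0<\eta\le c\sqrt\varepsilon R$, finding $x$ such that $\partial_\eta f(x)$ meets $\sqrt\varepsilon B^*$ has complexity of order $\big((L/\sqrt\varepsilon)\log(\sqrt\varepsilon R/\eta)\big)^q$.*

*(b) For $0<\delta\le c\,\varepsilon R/L^2$, finding $x$ such that $\operatorname{co}\bigcup_{y\in B(x,\delta)}\partial f(y)$ meets $\sqrt\varepsilon B^*$ has complexity of order* (1).

*Proof.* (a) Apply Theorem 3.1 with $\delta=\eta/(2\sqrt\varepsilon)$, and take $p\in\partial f(x_\varepsilon)\cap\sqrt\varepsilon B^*$. Then $f(y)\ge f(x)+p(y-x)-2\sqrt\varepsilon\delta$ for all $y$, so $p\in\partial_\eta f(x)$. Conversely, let $p\in\partial_\eta f(x)\cap\sqrt\varepsilon B^*$. Ekeland's principle, applied to $f-p$ with slope $\sqrt\varepsilon$, gives a point of $Q_{4\varepsilon}(f)$ within $\eta/\sqrt\varepsilon$ of $x$. So Theorem 4.1 applies.

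(b) The upper bound is Theorem 3.1. For the lower bound, the convex hull in question lies in $\partial_{2L\delta}f(x)$. Apply (a), and note that $\log(\sqrt\varepsilon R/(2L\delta))\ge\frac12\log(R/\delta)$ when $\delta\le\varepsilon R/(4L^2)$. □

## 5 Generalized KKT Conditions up to ε

We return to (P), under the following assumptions.

**(H)** The set $T$ is compact Hausdorff, and $t\mapsto f_t(x)$ is upper semicontinuous for each $x$. The function $f$ is semiconvex, the functions $f_t$ are convex, and all of them are $L$-Lipschitz. The program is feasible, and $C\subset B(x_0,R)$ for a known point $x_0\in C$.

No constraint qualification is assumed, and $x_0$ need not be feasible. Put $F=\max_tf_t$ and $T(x)=\{t\mid f_t(x)=F(x)\}$. An oracle call at $z$ now returns $f(z)$, $F(z)$, an element of $\partial f(z)$, and an element $g$ of $\partial f_t(z)$ for one $t\in T(z)$. Then $g/L$ is an $L$-cut of $F$ at $z$.

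Following Ref. 1, a *generalized KKT pair up to ε* consists of a point $x_\varepsilon\in C$ with $F(x_\varepsilon)\le\sqrt\varepsilon$ and a finitely supported family $\lambda_t\ge0$ such that

$$0\in\partial f(x_\varepsilon)+\sum_t\lambda_t\partial f_t(x_\varepsilon)+N_C(x_\varepsilon)+\sqrt\varepsilon B^*,$$

with $f_t(x_\varepsilon)\ge0$ whenever $\lambda_t>0$. The pair is *strict* if $f_t(x_\varepsilon)>0$ whenever $\lambda_t>0$.

We use two known facts. First, $\partial F(x)$ is the weak\* closed convex hull of $\bigcup_{t\in T(x)}\partial f_t(x)$ (Ref. 22, Theorem 2.4.18). In a reflexive space this is also the norm closed convex hull. Second, if $(x_\varepsilon,\lambda)$ is a generalized KKT pair up to ε and $f$ is ε-semiconvex at $x_\varepsilon$ with respect to $C$, then (Ref. 1, Theorem 4.3)

$$f(x_\varepsilon)\le f(y)+\sqrt\varepsilon\|y-x_\varepsilon\|\quad\text{for every feasible }y. \tag{14}$$

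**Theorem 5.1** *Let $X$ be $q$-uniformly convex with constant $\kappa$, and assume* (H). *Let $0<\varepsilon\le1\le\min\{L,R\}$ and $0<\delta\le R/2$. A deterministic method using at most*

$$c(q,\kappa)\Big(\frac{L^2R}{\varepsilon}\,\log\frac R\delta\Big)^q \tag{15}$$

*calls returns a point within distance $\delta$ of a point $x_\varepsilon$ such that:*

*(a) $(x_\varepsilon,\lambda)$ is a strict generalized KKT pair up to ε for some $\lambda$;*

*(b) $f(x_\varepsilon)\le f(y)+\varepsilon$ for every feasible $y$.*

*If $f$ is also ε-semiconvex at $x_\varepsilon$, in particular if $f$ is convex, then* (14) *holds as well, so that $x_\varepsilon$ is an almost regular ε-solution in the sense of Ref. 1.*

*Proof.* Run the scheme of Lemma 3.1 with center $x_0$, radius $R$ and depth $\varepsilon/L$. Use the cut of $F$ when $F(z_i)>\varepsilon$, and the cut of $f$ otherwise. A feasible point $y$ satisfies every cut of the first kind. Hence some $z_i$ has $F(z_i)\le\varepsilon$ and $f(z_i)\le f(y)+\varepsilon$. Let $x_1$ minimize $f$ among the query points with $F\le\varepsilon$. Then $f(x_1)\le f(y)+\varepsilon$ for every feasible $y$.

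Put $\Lambda=4LR/\sqrt\varepsilon\ge1$ and

$$\Phi(x)=\max\{f(x)-f(x_1),\ \Lambda(F(x)-\sqrt\varepsilon)\}.$$

This function is $\Lambda L$-Lipschitz, $\Phi(x_1)=0$, and $\Phi\ge-2LR$ on $C$. At any point, the $L$-cut of $f$ or of $F$, according to which term attains the maximum, is a $\Lambda L$-cut of $\Phi$.

Apply Theorem 3.1 to $\Phi$, with starting point $x_1$, radius $2R$ and tolerance $\varepsilon/64$. The total number of calls is bounded by (15). The output lies within $\delta$ of a point $x_\varepsilon\in Q_{\varepsilon/64}(\Phi,C)$ with $\Phi(x_\varepsilon)\le0$. This gives (b) and $F(x_\varepsilon)\le\sqrt\varepsilon$.

By Clarke's necessary condition and his rule for finite maxima (Ref. 18), there are $\vartheta\in[0,1]$, $g\in\partial f(x_\varepsilon)$, $h\in\partial F(x_\varepsilon)$ and $w\in N_C(x_\varepsilon)$ such that

$$\|\vartheta g+(1-\vartheta)\Lambda h+w\|\le\sqrt\varepsilon/8. \tag{16}$$

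Here $\vartheta=1$ unless the second term of $\Phi$ is active at $x_\varepsilon$. If $\vartheta=1$, then (a) holds with $\lambda=0$.

Suppose that $\vartheta<1$. Then $\Lambda(F(x_\varepsilon)-\sqrt\varepsilon)\ge-2LR$, that is, $F(x_\varepsilon)\ge\sqrt\varepsilon/2$. Let $y$ be feasible. We have $\Lambda h(x_\varepsilon-y)\ge2LR$, $w(x_\varepsilon-y)\ge0$ and $\|x_\varepsilon-y\|\le2R$. Evaluating the functional in (16) at $x_\varepsilon-y$ gives

$$2LR(1-2\vartheta)\le R\sqrt\varepsilon/4,$$

so $\vartheta\ge1/4$. Dividing (16) by $\vartheta$ leaves a residual of at most $\sqrt\varepsilon/2$. Now replace $h$ by a finite convex combination of elements of $\bigcup_{t\in T(x_\varepsilon)}\partial f_t(x_\varepsilon)$, close enough in norm that the residual stays at most $\sqrt\varepsilon$. Every index used satisfies $f_t(x_\varepsilon)\ge\sqrt\varepsilon/2>0$. This proves (a). □

The method locates $x_\varepsilon$ but does not compute the multipliers. Our last result shows that the order (15) cannot be improved in $\ell_q$.

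**Theorem 5.2** *Let $X=\ell_q$. There is $c>0$, depending only on $q$, with the following property. Let $R\ge1$, $0<\sqrt\varepsilon\le cL$ and $0<\delta\le cR$. Consider the programs satisfying* (H) *with $C=B(0,R)$, a linear objective and a single constraint. Suppose that a randomized method with a local oracle returns on each of them, with probability at least $1/2$, a point within $\delta$ of the first component of a generalized KKT pair up to ε. Then in the worst case it makes at least*

$$c\Big(\frac{L^2R}{\varepsilon}\,\log\frac R\delta\Big)^q$$

*calls.*

*Proof.* Write $x=(\xi,x')\in\mathbb R\times\ell_q$, and assume $\sqrt\varepsilon\le L/10$. Let $\varphi\ge0$ be convex and $(L/2)$-Lipschitz, with a zero $\bar x\in B(0,R/4)$. Put $a=4\sqrt\varepsilon/R\le L/2$ and

$$f(x)=-L\xi,\qquad f_1(x)=a\xi+\varphi(x').$$

The point $(0,\bar x)$ is feasible, so (H) holds.

Let $(x,\lambda)$ be a generalized KKT pair up to ε. The inequality $f_1(x)\le\sqrt\varepsilon$ gives $\xi\le R/4$. Inequality (14) at $(0,\bar x)$ gives $\xi\ge-2\sqrt\varepsilon R/L\ge-R/4$. Thus $y=(\xi,\bar x)$ has norm at most $R/2$.

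There are $p\in\partial\varphi(x')$ and $w\in N_C(x)$ with

$$\|(\lambda a-L,\ \lambda p)+w\|\le\sqrt\varepsilon.$$

Evaluate this functional at $x-y=(0,x'-\bar x)$. Since $p(x'-\bar x)\ge0$ and $w(x)=R\|w\|$, we get $R\|w\|/2\le2R\sqrt\varepsilon$. Hence $\|w\|\le4\sqrt\varepsilon$, and therefore

$$\lambda a\ge L-5\sqrt\varepsilon\ge L/2,\qquad\lambda\|p\|\le5\sqrt\varepsilon.$$

It follows that $\|p\|\le40\varepsilon/(LR)$. In other words, $x'\in Q_{\varepsilon'}(\varphi)$ with $\sqrt{\varepsilon'}=40\varepsilon/(LR)$.

The data of the program near $(\xi,x')$ are determined by $\varphi$ near $x'$. So the given method locates $Q_{\varepsilon'}(\varphi)$ within $\delta$ with the same number of local calls. Theorem 4.1, applied with $L/2$, $R/4$ and $\varepsilon'$, gives the bound when $c$ is small enough. □
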